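# On Spatial Adaptation in Regression with Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

When censoring is independent of survival, wavelet estimators of a regression function nearly attain the complete-data rate over Besov classes $B^\alpha_{pq}$. We study what remains of this property when the dependence is unknown. We consider accelerated failure time models with bounded errors that are jointly independent of a uniform covariate in $[0,1]^d$, under a nondegeneracy condition on observable moments. Functions are estimated up to the normalization of the errors, and rates are sharp within logarithmic terms. Suppose first that the errors have bounded pairwise densities and $\alpha>\max(1,d/p)$, with any number of censoring causes and unknown location and scale functions. Then the complete-data rate is attained adaptively for $d\ge2$, while for $d=1$ it is attainable if and only if $(2\alpha+1)(\alpha p-1)\ge1$. We find the rate below this boundary, where the loss persists under arbitrarily weak dependence. Under arbitrary dependence, in homoscedastic models with one covariate and one censoring cause, exactly $1/p$ derivatives are lost for every $\alpha>1/p$.

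**Key Words:** Adaptive estimation; Besov space; competing risks; dependent censoring; minimax estimation; nonparametric regression.

## 1 Introduction

The accelerated failure time model describes how a covariate $X$ shifts and rescales a survival time $Y$, usually on the logarithmic scale. In its nonparametric form, $Y=g(X)+\sigma(X)\varepsilon$. Under right censoring, one records only the smaller of $Y$ and a censoring time $T$, and which of the two it was. Li, MacGibbon and Valenta (2006) assumed that $T$ is independent of $(X,Y)$. They showed that wavelet thresholding then estimates $g$ at nearly the complete-data rate of Donoho and Johnstone (1998) over $B^\alpha_{pq}$, $\alpha>1/p$. Their aim was to accommodate spatially inhomogeneous functions, which correspond to small $p$.

Withdrawal from a study is often related to prognosis, however, and without a model the data cannot rule this out (Tsiatis, 1975). We keep the regression structure and drop the independence between survival and censoring. Let $Y_0$ be the survival time, let $Y_1,\dots,Y_K$ be censoring times, and suppose that

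$$Y_k=g_k(X)+\sigma_k(X)\varepsilon_k,\qquad k=0,\dots,K. \tag{1.1}$$

The vector $(\varepsilon_0,\dots,\varepsilon_K)$ is independent of $X$ and has an unknown joint law $F$. We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min_kY_k$ and $\delta$ is the smallest index attaining the minimum. Thus $\delta=0$ indicates a failure. The choice $K=1$, $Y_1=\varepsilon_1$ gives the setting of Li *et al.* (2006), with $\varepsilon$ and $T$ now allowed to be dependent.

Much of the work on dependent censoring takes the copula to be known (Zheng and Klein, 1995), parametric (Czado and Van Keilegom, 2023) or Archimedean (Tedesco, 2026). Heckman and Honoré (1989) showed that covariates can replace such assumptions, and Fermanian (2003) studied kernel estimators in their model. Shih, Lo and Wilke (2026) identify ratios of covariate effects with an unspecified copula. The closest work is that of Lee and Lewbel (2013), who identify the homoscedastic form of (1.1) under a rank condition and propose sieve estimation. Our starting identity is a moment version of the relation they use, which appears for fixed censoring in Lewbel and Linton (2002). We know of no minimax theory for these models over spatially inhomogeneous classes.

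The identity determines only increments of $g$. An error made in crossing one steep stretch of the curve is therefore passed on to everything beyond it. This produces new rates. For $d=1$, put $\alpha'=\alpha-1/p$. Under the conditions of Section 2, the minimax integrated squared errors are as follows, within logarithmic terms and up to the normalization of the errors.

| Censoring | Range | Rate |
|---|---|---|
| Independent (Li *et al.*, 2006) | $\alpha>1/p$ | $n^{-2\alpha/(2\alpha+1)}$ |
| Unknown dependence, bounded pairwise densities | $\alpha>1$, or $1/p<\alpha\le 2/p-1/2$ | $n^{-2\alpha/(2\alpha+1)}+n^{-4\alpha'/(2\alpha'+1)}$ |
| Arbitrary dependence, $K=1$, $\sigma_k\equiv1$ | $\alpha>1/p$ | $n^{-2\alpha'/(2\alpha'+1)}$ |

In the last row, the global rate is the pointwise rate at the roughest point that the class allows, and an estimator with a single resolution level attains it. With bounded pairwise densities, $d\ge2$ and $\alpha>\max(1,d/p)$, the loss disappears.

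Section 2 defines the models and the estimators. Section 3 states the results and proves the upper bounds, and Section 4 concludes. The Besov calculations and the lower bounds are in the Appendix.

## 2 Notation and Estimators

We take $X$ uniform on $[0,1]^d$ and $K\ge1$. Each index $k$ has one of three known types:

- both $g_k$ and $\sigma_k$ are unknown;
- $g_k$ is unknown and $\sigma_k\equiv1$;
- $g_k\equiv0$ and $\sigma_k\equiv1$, which is not allowed for $k=0$.

Let $\theta:[0,1]^d\to\mathbb R^m$ collect the unknown functions among the $g_k$ and $s_k=\ln\sigma_k$.

For $t,\tilde t\in\mathbb R^m$, define a vector $\Delta(t,\tilde t)$ and block diagonal matrices $\Omega(t)$ and $R(t,\tilde t)$. On a block $(g,s)$ they are

$$\Delta=\begin{pmatrix}e^{-s}(\tilde g-g)\\ \tilde s-s\end{pmatrix},\qquad \Omega=\begin{pmatrix}1&-g\\0&1\end{pmatrix},\qquad R=\begin{pmatrix}e^{-s}&e^{-s}\tilde g\\0&1\end{pmatrix}.$$

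On a block consisting of $g$ alone, $\Delta=\tilde g-g$ and $\Omega=R=1$. Differentiation gives

$$d\Delta=R(t,\tilde t)\{\Omega(\tilde t)\,d\tilde t-\Omega(t)\,dt\}. \tag{2.1}$$

Two functions $\theta,\tilde\theta$ differ only by a recentring and rescaling of the errors exactly when $\Delta(\theta,\tilde\theta)$ is constant. Since we do not normalize $F$, our loss is

$$\mathcal L(\tilde\theta,\theta)=\inf_{a\in\mathbb R^m}\|\Delta(\theta,\tilde\theta)-a\|_{L^2}.$$

In a homoscedastic model this is the $L^2$ error up to additive constants.

Fix $L\ge m$ and put $\varphi(z)=(z,\dots,z^L)^\top$. Let $W$ be the $L\times m$ matrix whose column for $g_k$ is $\varphi'(Z)I(\delta=k)$ and whose column for $s_k$ is $Z\varphi'(Z)I(\delta=k)$. Write $M_F(t)$ and $A_F(t)$ for the expectations of $\varphi(Z)$ and $W$ when $\theta\equiv t$. The observable $U=(\varphi(Z),W)$ then has regression function

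$$\mu_{\theta,F}(x)=\big(M_F(\theta(x)),A_F(\theta(x))\big).$$

Fix $B,b>0$. In both of the following models, $\theta$ is continuous, $|\theta|\le B$ and $|\varepsilon_k|\le B$.

**Model $\mathcal M_1$.** Each pair $(\varepsilon_k,\varepsilon_l)$, $k\ne l$, has a density bounded by $B$. For every $x$, the smallest singular value of $A_F(\theta(x))$ is at least $b$.

**Model $\mathcal M_2$.** Here $d=K=1$, $\sigma_0=\sigma_1\equiv1$, $L=m$, and $F$ is otherwise arbitrary. There are two versions:

- (a) $g_1\equiv0$, and $P(\delta=0\mid X=x)\ge b$ for all $x$;
- (b) $g_1$ is unknown, and $\operatorname{Cov}(Z,I(\delta=0)\mid X=x)\ge b$ for all $x$.

The conditions involving $b$ concern only the law of the observations. In the setting of Li *et al.* (2006), with $\theta=(g,\ln\sigma)$ and $L=2$,

$$\det A_F(\theta(x))=2P(\delta=0\mid X=x)^2\operatorname{Var}(Z\mid\delta=0,X=x).$$

There the condition asks only that failures occur and that their times vary.

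Fix an integer $r\ge2$ and a compactly supported $r$-regular wavelet basis of $L^2(\mathbb R^d)$. Let $\beta_i$ be the vector of level-$i$ coefficients of a function, with the father wavelets included in level $0$. Its Besov norm is the $\ell^q$ norm of $(2^{i(\alpha+d/2-d/p)}\|\beta_i\|_p)_{i\ge0}$. Let $\mathcal G^\alpha_{pq}(\Lambda)$ consist of those $\theta$ whose coordinates are restrictions of functions of norm at most $\Lambda$. Throughout,

$$p,q\in[1,\infty],\qquad d/p<\alpha<r,\qquad \alpha'=\alpha-d/p,$$

and

$$\mathcal R_n(\hat\theta;\mathcal M)=\sup\{E\,\mathcal L(\hat\theta,\theta)^2:(\theta,F)\in\mathcal M,\ \theta\in\mathcal G^\alpha_{pq}(\Lambda)\}.$$

Our estimators choose the simplest model that reproduces the empirical coefficients of $U$ at all scales. This principle comes from Nemirovski (2000) and Donoho *et al.* (1995), and the adaptive partitions below come from Birman and Solomjak (1967).

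For a dyadic cube $Q$, let $\phi_{Ql}$ be the tensor Legendre polynomials of degree at most $4r+2d$, orthonormal on $Q$ and zero elsewhere. These are the father multiwavelets of Alpert (1993). Put $\lambda=C_0\sqrt{n^{-1}\ln n}$, where $C_0$ is a large constant depending on $B,K,L,r,d$. A pair $(\theta,F)$ is *compatible* with the data if, entry by entry,

$$\Big|\frac1n\sum_{i=1}^nU_i\phi_{Ql}(X_i)-\int\mu_{\theta,F}\,\phi_{Ql}\Big|\le2\lambda\qquad\text{for all } l\text{ and all }|Q|\ge\lambda^2. \tag{2.2}$$

Let $h_Q$ be the side of $Q$, and put $\tau_Q=\lambda|Q|^{-1/2}$. Let $Q^*$ be the concentric cube of side $3h_Q$, intersected with $[0,1]^d$. Write $\operatorname{osc}(\theta;S)$ for the oscillation of $\theta$ on a set $S$. Write $\operatorname{err}(\theta;S)$ for its uniform distance on $S$ from the polynomials of degree less than $r$.

Call $Q$ *good* for $\theta$ if

$$\operatorname{err}(\theta;Q^*)\le\tau_Q\quad\text{and}\quad\operatorname{osc}(\theta;Q^*)\le1/\ln n.$$

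Dyadic subcubes of good cubes are good, and the maximal good cubes form a finite partition $\mathcal P(\theta)$. With $v_Q(\theta)=\tau_Q+\operatorname{osc}(\theta;Q^*)$ and $\nu=\max\{1,2d/(d+2)\}$, set

$$\operatorname{Pen}_1(\theta)=\lambda\sqrt{\#\mathcal P(\theta)}+\Big\{\sum_{Q\in\mathcal P(\theta)}|Q|\Big(\frac{\tau_Qv_Q(\theta)}{h_Q}\Big)^\nu\Big\}^{1/\nu}. \tag{2.3}$$

We put $\operatorname{Pen}_1(\theta)=\infty$ if some $Q\in\mathcal P(\theta)$ has $\tau_Q>1/\ln n$. The first term of (2.3) is the usual cost of a partition. The second measures the propagation of errors between cells.

For $\mathcal M_2$, set $\operatorname{Pen}_2(\theta)=2^{J(\theta)}$. Here $J(\theta)$ is the least $j\ge0$ such that every dyadic interval $I$ with $|I|\le2^{-j}$ satisfies

$$\operatorname{err}(\theta;I)\le\tau_I,\qquad \operatorname{osc}(\theta;I)\le(\tau_I+|I|)\ln^2n. \tag{2.4}$$

The estimator $\hat\theta_i$, $i=1,2$, is the first component of a compatible pair in $\mathcal M_i$ of nearly minimal penalty $\operatorname{Pen}_i$. To make the choice measurable, map each pair of finite penalty to the finite vector formed by its penalty and the integrals in (2.2). Fix a sequence of pairs whose images are dense in the range of this map. Among its compatible members, take the first whose penalty is at most twice their infimum. If there is none, put $\hat\theta_i=0$. Neither estimator depends on $\alpha,p,q$ or $\Lambda$.

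## 3 Main results

Define

$$\varrho=\frac{\alpha}{2\alpha+d}\quad(d\ge2),\qquad \varrho=\min\Big\{\frac\alpha{2\alpha+1},\frac{2\alpha'}{2\alpha'+1}\Big\}\quad(d=1).$$

For $d=1$, the second exponent is the smaller one exactly when $(2\alpha+1)(\alpha p-1)<1$. Constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, do not depend on $n$ or on the pair $(\theta,F)$. We always take $n$ large.

**Theorem 3.1.** *(i) Suppose that $\alpha>1$, or that $d=1$ and $\alpha\le2/p-1/2$. Then*

$$\mathcal R_n(\hat\theta_1;\mathcal M_1)\le C(\ln n)^5n^{-2\varrho}.$$

*If $\alpha>1$, and either $d\ge2$ or $(2\alpha+1)(\alpha p-1)>1$, the bound improves to $C(\ln n/n)^{2\alpha/(2\alpha+d)}$.*

*(ii) Let $B$ be sufficiently large and $b$ sufficiently small. For every $\alpha\in(d/p,r)$,*

$$\inf_{\hat\theta}\mathcal R_n(\hat\theta;\mathcal M_1)\ge cn^{-2\varrho}.$$

*There is a product density such that, for each $\eta>0$, this remains true when the density of $F$ is known to be uniformly within $\eta$ of it. The constant $c$ then depends on $\eta$.*

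**Theorem 3.2.** *In either version of $\mathcal M_2$, with $B\ge6$ and $b\le1/20$, and for every $\alpha\in(1/p,r)$,*

$$cn^{-2\alpha'/(2\alpha'+1)}\le\inf_{\hat\theta}\mathcal R_n(\hat\theta;\mathcal M_2)\le\mathcal R_n(\hat\theta_2;\mathcal M_2)\le C(\ln n)^5n^{-2\alpha'/(2\alpha'+1)}.$$

The upper bounds rest on deterministic stability inequalities. On one cell $Q$, two compatible models agree up to a constant and an error of order $\tau_Q$. Adding these errors from cell to cell would give a useless bound. We therefore construct a corrected difference whose increments are of second order. Under arbitrary dependence this is still not enough, because $\theta$ may cross the same singularity of $F$ many times. In that case we add the increments along the range of the function, counting each level a bounded number of times.

**Lemma 3.1.** *In $\mathcal M_1$, $A_F$ is Lipschitz on bounded sets, uniformly in $F$, and $dM_F=A_F(t)\Omega(t)\,dt$.*

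**Proof of Lemma 3.1:** The variable $Z$ is bounded and Lipschitz in $t$. If $\delta$ differs at $t$ and $t'$, then $|Y_k-Y_l|\lesssim|t-t'|$ for some $k\ne l$. This confines $(\varepsilon_k,\varepsilon_l)$ to a strip of probability $O(|t-t'|)$, which proves the first claim. Ties have probability zero, and on $\{\delta=k\}$ we have $dZ=(dg_k-g_k\,ds_k)+Z\,ds_k$. Dominated convergence gives the second claim. $\square$

**Lemma 3.2.** *Let the true pair $(\theta,F)\in\mathcal M_i$ have finite penalty. With probability at least $1-C/n$, the selected pair $(\tilde\theta,\tilde F)$ satisfies $\operatorname{Pen}_i(\tilde\theta)\le4\operatorname{Pen}_i(\theta)$ and*

$$\Big|\int_S(\mu_{\tilde\theta,\tilde F}-\mu_{\theta,F})\,u\Big|\le C\lambda|S|^{1/2}\sup_S|u| \tag{3.1}$$

*for every dyadic cube $S$ and every polynomial $u$ of degree at most $4r+2d$.*

**Proof of Lemma 3.2:** There are $O(n)$ sums in (2.2). Their terms have variance at most $C$ and are bounded by $C/\lambda$, with $C$ free of $C_0$. By Bernstein's inequality, all are within $\lambda$ of their means outside an event of probability $O(ne^{-cn\lambda^2})=O(1/n)$.

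When this holds, the dense sequence has a compatible member with penalty at most $2\operatorname{Pen}_i(\theta)$. Expanding $u$ in the $\phi_{Sl}$ gives (3.1) for $|S|\ge\lambda^2$. For $|S|<\lambda^2$, it follows from the boundedness of $\mu$. $\square$

From now on, $M,A$ refer to $F$ and $\tilde M,\tilde A$ to $\tilde F$. We write

$$D=\tilde M(\tilde\theta)-M(\theta),\qquad E=\tilde A(\tilde\theta)-A(\theta),\qquad \Delta=\Delta(\theta,\tilde\theta),$$

all regarded as functions of $x$. The average of $f$ over $S$ is $\langle f\rangle_S$. In $\mathcal M_1$, define the corrected difference

$$e_S=\langle\Delta\rangle_S-G(x_S)\langle D\rangle_S,\qquad G=R(\theta,\tilde\theta)\{A(\theta)^\top A(\theta)\}^{-1}A(\theta)^\top,$$

where $x_S$ is the centre of $S$.

**Lemma 3.3.** *Let two pairs in $\mathcal M_1$ satisfy (3.1). Let $Q$ be good for both, with $\tau_Q\le1/\ln n$. Then $v_Q(\theta)\asymp v_Q(\tilde\theta)$ and $\operatorname{osc}(\Delta;Q^*)\lesssim\tau_Q$. Moreover,*

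$$|e_S-e_{S'}|\lesssim\tau_Qv_Q(\theta)$$

*for all dyadic cubes $S,S'\subset Q^*$ of side $h_Q$ or $h_Q/2$.*

**Proof of Lemma 3.3:** Rescale so that $Q$ has side one, and let $\|\cdot\|$ be the supremum norm on $Q^*$. Write $\tau=\tau_Q$, $v=v_Q(\theta)$ and $\tilde v=v_Q(\tilde\theta)$. Choose polynomials $P,\tilde P$ of degree less than $r$ within $\tau$ of $\theta,\tilde\theta$ on $Q^*$.

Let $D_0,E_0,\Delta_0$ be $D,E,\Delta$ with $(P,\tilde P)$ in place of $(\theta,\tilde\theta)$. By Lemma 3.1, this replacement changes each by $O(\tau)$. Hence (3.1) gives, for the cubes $S$ in the statement,

$$\Big|\int_SD_0u\Big|+\Big|\int_SE_0u\Big|\lesssim\tau\|u\|. \tag{3.2}$$

Fix a coordinate derivative $\partial$, and put $\omega=\Omega(P)\partial P$ and $\xi=\Omega(\tilde P)\partial\tilde P-\omega$. Both are polynomials of degree less than $2r$. Equivalence of norms on polynomials gives $\|\omega\|\lesssim v$. By Lemma 3.1 and (2.1),

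$$\partial D_0=\tilde A(\tilde P)\xi+E_0\omega,\qquad \partial\Delta_0=R(P,\tilde P)\xi. \tag{3.3}$$

Write $Q^*=\prod_i[a_i,b_i]$, and put $\chi=\prod_i(x_i-a_i)(b_i-x_i)$ and $\bar A=\tilde A(\tilde\theta(x_Q))$. Take the inner product of the first identity in (3.3) with $\chi\bar A\xi$, and integrate over $Q^*$.

After integration by parts, the left side is $O(\tau\|\xi\|)$ by (3.2). The term containing $E_0$ is $O(\tau v\|\xi\|)$, again by (3.2). Since $\|\tilde A(\tilde P)-\bar A\|\lesssim\tilde v\le2/\ln n$, the remaining term is at least

$$(b^2-C\tilde v)\int\chi|\xi|^2\gtrsim\|\xi\|^2.$$

Therefore $\|\xi\|\lesssim\tau$ in every coordinate direction. This gives $\operatorname{osc}(\Delta;Q^*)\lesssim\tau$ and $\tilde v\lesssim v$. By symmetry, $v\lesssim\tilde v$.

Both $A(\theta)$ and $\tilde A(\tilde\theta)$ have oscillation $O(v)$ on $Q^*$, and $\langle E\rangle_Q=O(\tau)$. So both equal $A(\theta(x_Q))+O(v)$. Put $G_0=G(x_Q)$. For $t,\tilde t$ within $\tau$ of $\theta(Q^*),\tilde\theta(Q^*)$ respectively, it follows that

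$$|R(t,\tilde t)-G_0A(t)|+|R(t,\tilde t)-G_0\tilde A(\tilde t)|\lesssim v. \tag{3.4}$$

Thus $\Delta(t,\tilde t)-G_0\{\tilde M(\tilde t)-M(t)\}$ has derivative $O(v)$ at such points. With $f=\Delta_0-G_0D_0$, we obtain from this and from (3.3) that

$$\Delta-G_0D=f+O(\tau v),\qquad \partial f=-G_0E_0\omega+O(\tau v).$$

Let $S,S'$ have side $1/2$ and be adjacent in the direction of $\partial$. Then $\langle f\rangle_{S'}-\langle f\rangle_S$ is the integral of $\partial f$ against a bounded tent function, which is linear on each of $S$ and $S'$. By (3.2), this integral is $O(\tau v)$.

The rectangle $Q^*$ consists of at most $6^d$ such cubes. Hence the averages of $\Delta-G_0D$ over all the cubes in the statement differ by $O(\tau v)$. Finally, $|G(x_S)-G_0|\,|\langle D\rangle_S|\lesssim v\tau$. $\square$

**Lemma 3.4.** *If two pairs in $\mathcal M_1$ satisfy (3.1), then $\mathcal L(\tilde\theta,\theta)\lesssim\operatorname{Pen}_1(\theta)+\operatorname{Pen}_1(\tilde\theta)$.*

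**Proof of Lemma 3.4:** We may assume that both penalties are finite. Let $\mathcal Q$ consist of the maximal cubes that are good for both functions. Each of them belongs to $\mathcal P(\theta)$ or $\mathcal P(\tilde\theta)$.

If $Q\in\mathcal Q$ and a dyadic cube $S$ of side $h_Q/2$ touches $Q$, then $S^*\subset Q^*$, so $S$ is good for both. Hence touching members of $\mathcal Q$ have sides within a factor of two, and each touches a bounded number of others. Let $j_Q$ be the maximum of $|e_Q-e_{Q'}|$ over the members $Q'$ touching $Q$, including $Q$ itself. Lemma 3.3, applied to the larger cube of each pair, gives

$$j_Q\lesssim\max_{Q'}\tau_{Q'}v_{Q'}(\theta)\lesssim\tau_Q.$$

Take a smooth partition of unity $(\chi_Q)$ on $[0,1]^d$, with $\chi_Q$ supported within $h_Q/4$ of $Q$ and $|\nabla\chi_Q|\lesssim1/h_Q$. Put $e=\sum_Qe_Q\chi_Q$. On $Q$ we have

$$|e-e_Q|\lesssim j_Q,\qquad|\nabla e|\lesssim j_Q/h_Q,\qquad|\Delta-e_Q|\lesssim\tau_Q.$$

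The Sobolev–Poincaré inequality $\|e-\int e\|_{L^2}\lesssim\|\nabla e\|_{L^\nu}$ now yields

$$\mathcal L(\tilde\theta,\theta)\lesssim\Big\{\sum_{\mathcal Q}|Q|\tau_Q^2\Big\}^{1/2}+\Big\{\sum_{\mathcal Q}|Q|\Big(\frac{\tau_Qv_Q(\theta)}{h_Q}\Big)^\nu\Big\}^{1/\nu}.$$

Since $|Q|\tau_Q^2=\lambda^2$ and $v_Q(\theta)\asymp v_Q(\tilde\theta)$, the lemma follows. $\square$

In $\mathcal M_2$ the matrix $A_F$ may be discontinuous, and a different argument is needed.

**Lemma 3.5.** *Let two pairs in the same version of $\mathcal M_2$ satisfy (3.1). Let $j\ge\max\{J(\theta),J(\tilde\theta)\}$, and put $h=2^{-j}$, $\tau=\lambda h^{-1/2}$ and $v=(\tau+h)\ln^2n$. If $v$ is below a sufficiently small constant, then*

$$\operatorname{osc}(\tilde\theta-\theta;[0,1])\lesssim\tau\ln^2n.$$

**Proof of Lemma 3.5:** *Step 1: a one-dimensional index.* Put $w=g_0-g_1$. Let $N(w)$ and $\Gamma(w)$ be the mean and variance of $Z_w=\min(w+\varepsilon_0,\varepsilon_1)$. They are Lipschitz, and almost everywhere their derivatives are

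$$\pi(w)=P(w+\varepsilon_0\le\varepsilon_1),\qquad\gamma(w)=2\operatorname{Cov}\big(Z_w,I(w+\varepsilon_0\le\varepsilon_1)\big).$$

The indicator is monotone in $w$ and the errors are bounded, so $\pi$ and $\gamma$ have total variation $O(1)$ on $w([0,1])$. Outside this interval, redefine them by their values at the nearest endpoint, and extend $N$ and $\Gamma$ linearly. Do the same for the second pair.

In version (a), $M=N$ and $A=\pi\ge b$. In version (b), use the coordinates $t=(w,g)$ with $g=g_1$. This multiplies $A$ by a constant matrix and preserves (3.1). Then

$$M=\begin{pmatrix}M_1\\ \Gamma(w)+M_1^2\end{pmatrix},\qquad A=\begin{pmatrix}\pi&1\\ \gamma+2M_1\pi&2M_1\end{pmatrix},\qquad M_1=g+N(w),\quad\gamma\ge2b.$$

In both versions, $M$ and $\tilde M$ are bijections that are uniformly bi-Lipschitz on bounded sets. Put $\Psi=\tilde M^{-1}\circ M$. The first coordinate of $\Psi$ is an increasing bi-Lipschitz function $w^*(w)$, equal to $\tilde N^{-1}(N(w))$ in (a) and $\tilde\Gamma^{-1}(\Gamma(w))$ in (b). In (b), its second coordinate is $g+N(w)-\tilde N(w^*)$. Thus $\Psi(t)-t=e(w)$ depends on $w$ alone.

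*Step 2: one cell.* Fix a dyadic interval $I$ of length $h$ and rescale it to $[0,1]$. Let $\mathcal N,\tilde{\mathcal N}$ be the $C_1\tau$-neighbourhoods of the convex hulls of $\theta(I),\tilde\theta(I)$, with $C_1\ge2$ chosen below. Let $o_I$ be the total variation of $(\pi,\gamma)$ on the $w$-projection of $\mathcal N$, plus that of $(\tilde\pi,\tilde\gamma)$ on the $w$-projection of $\tilde{\mathcal N}$. Put $\kappa=o_I+v$. Note that $\kappa\lesssim1$, whatever $C_1$ is.

Choose polynomials $P,\tilde P$ of degree less than $r$ within $\tau$ of $\theta,\tilde\theta$ on $I$. Their derivatives are $O(v)$ by (2.4). Put $\xi=\tilde P'-P'$ and $D_0=\tilde M(\tilde P)-M(P)=D+O(\tau)$. Almost everywhere,

$$D_0'=\tilde A(\tilde\theta)\xi+EP'+\rho,\qquad \rho=\{\tilde A(\tilde P)-\tilde A(\tilde\theta)\}\tilde P'-\{A(P)-A(\theta)\}P'. \tag{3.5}$$

The coordinate $P_w$ has fewer than $r$ monotone pieces. Changing variables on each piece gives

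$$\int_0^1|\pi(P_w)-\pi(w)|\,|P_w'|\le r\int_{P_w([0,1])}\operatorname{TV}(\pi;[y-\tau,y+\tau])\,dy\lesssim\tau o_I.$$

The same holds for $\gamma$ and for the second pair. These functions occur only in the $w$-column of $A$, and $M_1$ is Lipschitz. Hence $\int|\rho|\lesssim\tau\kappa$.

An interval $[0,x]$ is, up to a null set, a disjoint union of dyadic intervals with at most one of each length. Summing (3.1) over them gives $|\int_0^xEP'|\lesssim\tau v$ for all $x$.

There is a bounded constant matrix $H$ such that $z^\top H\tilde A(\tilde\theta(x))z\ge c|z|^2$ on $I$. In (a), take $H=1$. In (b), subtract $2\tilde M_1(\tilde\theta(0))$ times the first row of $\tilde A$ from the second. Then pair the first row with $z_g$ and the new second row with $z_w/b$. The resulting form is

$$z_g^2+\tilde\pi z_gz_w+b^{-1}\tilde\gamma z_w^2+O(v)|z|^2\ge|z|^2/4.$$

Multiply (3.5) by $x(1-x)\xi^\top H$ and integrate by parts. Using (3.1), we get $\|\xi\|_\infty^2\lesssim\tau\|\xi\|_\infty$, so $\|\xi\|_\infty\lesssim\tau$. By (3.5), $D$ then has oscillation $O(\tau)$. Its mean is $O(\tau)$, so $\|D\|_\infty\lesssim\tau$. The constants so far do not involve $C_1$.

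If $|t-\theta(x)|\le\tau$ for some $x\in I$, it follows that $|\Psi(t)-\tilde\theta(x)|\lesssim\tau$. Choose $C_1$ so that all such $\Psi(t)$ lie in $\tilde{\mathcal N}$.

Put $\bar A=A(\theta(0))$. Since $\langle E\rangle_I=O(\tau)$, we have $A=\bar A+O(\kappa)$ on $\mathcal N$ and $\tilde A=\bar A+O(\kappa)$ on $\tilde{\mathcal N}$. Consequently

$$D-\bar A(\tilde\theta-\theta)=D_0-\bar A(\tilde P-P)+O(\tau\kappa).$$

By (3.5), the right side has oscillation $O(\tau\kappa)$ on $I$. Expanding $\tilde M(\Psi(t))=M(t)$ about $\tilde\theta(x)$ and $\theta(x)$ gives, for $|t-\theta(x)|\le\tau$,

$$\Psi(t)-t=\tilde\theta(x)-\theta(x)-\bar A^{-1}D(x)+O(\tau\kappa). \tag{3.6}$$

With $V_I=w(I)+[-\tau,\tau]$, we conclude that

$$\operatorname{osc}(e;V_I)\lesssim\tau(o_I+v). \tag{3.7}$$

*Step 3: summation along the range.* Taking the cells closed, choose a minimal subfamily of the $V_I$ that covers the interval $w([0,1])$. No point lies in more than two of its members, and each has length at least $2\tau$. The subfamily therefore has $O(\min\{1/h,1/\tau\})$ members, so $\sum v\lesssim\ln^2n$.

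For the same reason, its members still have bounded overlap after enlargement by $C\tau$. So do the images of the enlarged intervals under $w^*$. For large $C$ these images contain the $w$-projections of the sets $\tilde{\mathcal N}$, because $\tilde w=w^*(w)+O(\tau)$. Hence $\sum o_I\lesssim1$.

Summing (3.7) over the subfamily gives $\operatorname{osc}(e;w([0,1]))\lesssim\tau\ln^2n$. By (3.6), $\tilde\theta-\theta=e(w)+O(\tau)$, which completes the proof. $\square$

**Proof of Theorem 3.1:** The loss of $\hat\theta_1$ is bounded. Lemmas 3.2 and 3.4 therefore give the oracle inequality

$$E\,\mathcal L(\hat\theta_1,\theta)^2\lesssim\operatorname{Pen}_1(\theta)^2+n^{-1}\qquad\text{for all }(\theta,F)\in\mathcal M_1.$$

Part (i) follows from Lemma A.1, and part (ii) is Lemma A.3. $\square$

**Proof of Theorem 3.2:** By Lemmas A.1 and 3.2, with probability at least $1-C/n$, Lemma 3.5 applies with $2^j\asymp\lambda^{-1/(\alpha'+1/2)}$. Then $\tau\asymp\lambda^{2\alpha'/(2\alpha'+1)}$ and $v\to0$, which gives the upper bound. The lower bound is Lemma A.4. $\square$

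**Remark 3.1.** With complete data, $d=1$ and $p<2$, linear estimators lose $1/p-1/2$ derivatives (Donoho and Johnstone, 1998). In $\mathcal M_2$ every estimator loses $1/p$. For $p=1$ and $\alpha=6/5$, the three rates in the introduction are $n^{-12/17}$, $n^{-4/7}$ and $n^{-2/7}$. Hölder classes show neither loss, since $\alpha'=\alpha$ when $p=\infty$.

**Remark 3.2.** Continuity cannot be dropped from $\mathcal M_2$. If the transition in Lemma A.4 is given width zero, the two models have the same observed law but jumps of different sizes. The size of a discontinuity is thus not identified.

**Remark 3.3.** The upper bounds also hold for a known design density $f$ bounded away from zero. It suffices to replace $U_i$ by $U_i/f(X_i)$ in (2.2), since the design enters only through Lemma 3.2.

## 4 Conclusion

In the models studied here, the regression structure can replace the assumption of independent censoring, at a cost governed by spatial inhomogeneity. With bounded pairwise densities and $\alpha>\max(1,d/p)$, the cost is at most logarithmic, except when $d=1$ and $(2\alpha+1)(\alpha p-1)<1$. Under arbitrary dependence in $\mathcal M_2$, it is $1/p$ derivatives.

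We have not determined the rate in $\mathcal M_1$ for $\alpha\le1$ outside the zone of Theorem 3.1(i), nor the exact logarithmic factors. Arbitrary dependence with several censoring causes or unknown scales is also open. Our estimators are defined by nonconvex optimization, and we make no claim about computing them efficiently.

## A Appendix

Define real numbers $j_\alpha\le j_*$ by $2^{j_\alpha}=\lambda^{-1/(\alpha+d/2)}$ and $2^{j_*}=\lambda^{-1/(\alpha'+d/2)}$. Put $\tau_j=\lambda2^{jd/2}$.

**Lemma A.1.** *Let $\theta\in\mathcal G^\alpha_{pq}(\Lambda)$. Under the conditions of Theorem 3.1(i), $\operatorname{Pen}_1(\theta)\lesssim\lambda^{2\varrho}\ln^2n$. The factor $\ln^2n$ can be omitted in the cases where that theorem states an improved bound. For $d=1$ and every $\alpha\in(1/p,r)$, we have $J(\theta)\le j_*+C$.*

**Proof.** Let $\theta_i$ be the level-$i$ part of the wavelet expansion. Its coefficients, multiplied by $2^{id/2}$, have $\ell^p$ norm $O(2^{-i\alpha'})$. For $k\in\{1,r\}$, let $a^{(k)}_{iQ}$ be the distance of $\theta_i$ on $Q^*$ from the polynomials of degree less than $k$.

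For $Q$ of level $j$, Taylor's formula bounds $a^{(k)}_{iQ}$ by $C2^{-k(j-i)_+}$ times the largest such coefficient whose wavelet meets $Q^*$. Each wavelet meets $O(2^{d(j-i)_+})$ of the sets $Q^*$. Hence, over the cubes of level $j$,

$$\|(a^{(k)}_{iQ})_Q\|_u\lesssim2^{-i\alpha'}2^{(j-i)_+(d/u-k)},\qquad p\le u\le\infty. \tag{A.1}$$

Summing over $i$ gives

$$\|(\operatorname{err}(\theta;Q^*))_Q\|_p\lesssim2^{-j\alpha'},\qquad \max_Q\operatorname{osc}(\theta;Q^*)\lesssim2^{-j\alpha'}+(j+1)2^{-j}.$$

For $d=1$, these bounds imply (2.4) at all levels $j\ge j_*+C$. This proves the last assertion.

Let $N_j$ be the number of level-$j$ cubes in $\mathcal P(\theta)$, and put $\zeta_j=N_j2^{-jd}$. For $j\ge1$, the parent of each such cube is not good. The oscillation requirement can fail only when $2^j\le(\ln n)^C$. Markov's inequality therefore gives

$$\zeta_j\lesssim\min\{1,2^{(j_\alpha-j)(\alpha+d/2)p}\},\qquad N_j=0\quad\text{for }j>j_*+C. \tag{A.2}$$

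For $p=\infty$, we have $j_*=j_\alpha$ and use only $\zeta_j\le1$ and the second statement. In particular, all cells have $\tau_Q\le1/\ln n$. Since $(\alpha+d/2)p>d$,

$$\lambda\sum_j\sqrt{N_j}\lesssim\lambda2^{j_\alpha d/2}=\lambda^{2\alpha/(2\alpha+d)}. \tag{A.3}$$

This bounds the first term of (2.3). The second is at most $\sum_jT_j$, where $T_j$ is the same expression restricted to level $j$. Clearly $T_0\lesssim\lambda$. For $j\ge1$, the parent $\bar Q$ of a cell $Q$ is not good, so $v_Q\lesssim\operatorname{osc}(\theta;\bar Q^*)$. Thus (A.1) with $k=1$ bounds the norms of $(v_Q)$ at level $j$.

*Case $d\ge2$.* We have $\|(v_Q)\|_d\lesssim1$. For $p\le d$, take $u=d$ in (A.1). For $p>d$, take $u=p$ and use $\alpha>1$ to get $\|(v_Q)\|_p\lesssim2^{j(d/p-1)}$, and then apply Hölder's inequality. Since $1/\nu=1/2+1/d$,

$$T_j=\lambda\|(v_Q)\|_\nu\lesssim\lambda\sqrt{N_j},$$

and (A.3) applies.

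*Case $d=1$, $\alpha>1$.* Here $T_j=\tau_j\sum_Qv_Q$. Suppose $N_j\ge1$. By (A.1) with $u=\infty$ and $u=p$, a level $i\le j$ contributes to $\sum_Qv_Q$ at most a constant times

$$\min\{\zeta_j2^{i(1-\alpha')},\ \zeta_j^{1-1/p}2^{-i(\alpha-1)}\}.$$

The levels $i>j$ together contribute $O(\zeta_j^{1-1/p}2^{-j(\alpha-1)})$. Splitting the sum at $2^i=1/\zeta_j$ gives $T_j\lesssim\tau_j\zeta_j^{\min(\alpha',1/2)}$.

If $\alpha'\ge1/2$, then (A.3) applies again. Otherwise, insert (A.2). The resulting bound on $T_j$ increases geometrically up to $j_\alpha$, where it equals $\lambda^{2\alpha/(2\alpha+1)}$. It then continues geometrically up to $j_*$, where it equals $\lambda^{4\alpha'/(2\alpha'+1)}$. On this second stretch its ratio is $2^{\{1-(2\alpha+1)(\alpha p-1)\}/2}$. Both claims follow.

*Case $d=1$, $\alpha\le\min(1,2/p-1/2)$.* Taking $u=p$ in (A.1) gives

$$T_j\lesssim(j+1)\lambda2^{j(3/2-\alpha)}\zeta_j^{1-1/p}.$$

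After inserting (A.2), this bound is nondecreasing in $j$, because $(\alpha+1/2)p\le2$. At $j_*$ it is $O(\lambda^{4\alpha'/(2\alpha'+1)}\ln n)$, and there are $O(\ln n)$ levels. $\square$

For the lower bounds we use the methods of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). If two $n$-sample laws have squared Hellinger distance at most one, the minimax squared error is at least a constant times the squared distance between their parameters. For a hypercube of orthogonal perturbations whose neighbouring laws satisfy this condition, the bounds for the coordinates add. All our examples have $\sigma_k\equiv1$, so $\mathcal L$ dominates the $L^2$ error for $g_0$ modulo constants.

Let $f_*$ be the density proportional to $\exp\{-1/(y(1-y))\}$ on $(0,1)$. It has finite Fisher information, so a shift by $u$ moves it by $O(u^2)$ in squared Hellinger distance. Let $\varsigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $d=1$, put

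$$h=n^{-1/(2\alpha'+1)},\qquad \ell=c_0h^{\alpha'},\qquad\text{so that}\quad nh\ell^2=c_0^2.$$

The step $\ell\varsigma((x-x_0)/h)$, cut off smoothly outside $[0,1]$, has Besov norm $O(c_0)$. Indeed, when $2^i\le1/h$, the transition produces $O(1)$ coefficients of size $O(\ell2^{-i/2})$. At finer levels it produces $O(h2^i)$ coefficients of size $O(\ell2^{-i/2}(h2^i)^{-r})$. We take $c_0$ small.

**Lemma A.2.** *There is a product law $F_0$ with bounded, compactly supported densities $f_0,\dots,f_K$ such that $f_0=f_*(\cdot-K)$, $f_1\ge c$ on $[0,K+2]$, and $A_{F_0}(0)$ has rank $m$.*

**Proof.** For $k\ge1$, first take $\varepsilon_k$ uniform on $(k-1,k)\cup(K+2,K+3)$. The subdensities $p_k$ of $Z$ on $\{\delta=k\}$ are then nonzero and live on disjoint intervals.

A null vector of $A_{F_0}(0)$ gives a function $\sum_k(a_k+b_kz)p_k(z)$ that is orthogonal to all polynomials of degree less than $m$. Here $a_k$ or $b_k$ is zero when the corresponding function is known. This function has at most $m-1$ sign changes, so it vanishes, and the null vector is zero.

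Now mix $f_1$ with a small amount of the uniform density on $[0,K+2]$. The rank is preserved by continuity. $\square$

**Lemma A.3.** *Theorem 3.1(ii) holds with the product law $F_0$.*

**Proof.** We vary only $g_0$ and $F$, and set the other coordinates of $\theta$ to zero. By Lemmas A.2 and 3.1, $(\theta,F_0)\in\mathcal M_1$ when $\|g_0\|_\infty$ is small.

First take $F=F_0$ and $g_0=c_02^{-j\alpha}\sum_k\pm\psi(2^jx-k)$. Here $\psi$ is a mother wavelet, $2^j\asymp n^{1/(2\alpha+d)}$, and the sum runs over $\asymp2^{jd}$ translates with disjoint supports in the cube. These functions have mean zero and Besov norm $O(c_0)$. Changing one sign gives squared Hellinger distance $O(c_0^2)$, even if all latent times are observed. Assouad's method gives the bound $cn^{-2\alpha/(2\alpha+d)}$.

Now let $d=1$. We may assume that $\eta$ is small. Put $a(w)=\eta\ell^2\varsigma(w/\ell)$, and let $S_0,S_1$ be the survival functions of $f_0,f_1$. For the pair $(\varepsilon_0,\varepsilon_1)$, consider

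$$\tilde S(u,t)=S_0(y)S_1(t),\qquad y=u-a(t-u).$$

This is the joint survival function of a compactly supported signed measure of mass one. With $a',a''$ evaluated at $t-u$, its density is

$$\tilde f(u,t)=(1+a')f_0(y)f_1(t)-a''f_0(y)S_1(t)+a'(1+a')f_0'(y)S_1(t).$$

We have $0\le a'\lesssim\eta\ell$ and $|a''|\lesssim\eta$. Thus $|\tilde f-f_0(u)f_1(t)|\lesssim\eta$.

Wherever the last two terms are nonzero, $f_1(t)\ge c$, so the first term absorbs the second. Hence $\tilde f<0$ only where $f_0(y)\lesssim\ell|f_0'(y)|$. This forces $y$ to be within $C\sqrt\ell$ of an endpoint of the support of $f_0$. There $f_0$ and $f_0'$ are smaller than every power of $1/n$. The normalized positive part of $\tilde f$ therefore differs from $\tilde f$ by $O(n^{-2})$ uniformly. Let $\tilde F$ give this density to $(\varepsilon_0,\varepsilon_1)$, with the other errors independent and unchanged.

Put $\tilde g_0(x)=\ell\varsigma((x-\frac12)/h)$ and $g_0=\tilde g_0+a(\tilde g_0)$. Both have Besov norm $O(c_0)$, since $\varsigma\circ\varsigma$ is also a smooth step. Under $(g_0,F_0)$ and given $X=x$, the two cause-specific subdensities of $\min(Y_0,Y_1)$ are

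$$p_0(t)=f_0(t-g_0(x))S_1(t),\qquad p_1(t)=S_0(t-g_0(x))f_1(t).$$

We have $\tilde S(t-\tilde g_0(x),t)=S_0(t-g_0(x))S_1(t)$, so the law of the minimum is the same under $(\tilde g_0,\tilde f)$. Differentiating $\tilde S$ in $u$ shows that the two subdensities become

$$(1+a')p_0\quad\text{and}\quad p_1-a'p_0,\qquad a'=a'(\tilde g_0(x)).$$

Here $a'$ vanishes unless $x\in[\frac12,\frac12+h]$.

By the Cauchy–Schwarz inequality, $f_0^2/S_0$ is at most the Fisher information of $f_*$. Hence $\int p_0^2/p_1\lesssim1$, and the chi-square distance for one observation is $O(h\ell^2)$. Passing from $\tilde f$ to $\tilde F$ changes the observed law by $O(n^{-2})$ in $L^1$. Including the other independent causes cannot increase the Hellinger distance. The two $n$-sample laws therefore have squared Hellinger distance $O(nh\ell^2+1/n)\le1$.

The two conditional laws differ by $o(1)$ in total variation, uniformly in $x$, so the second pair also satisfies the rank condition. Finally, $g_0-\tilde g_0$ equals $0$ on $[0,\frac12]$ and $\eta\ell^2$ on $[\frac12+h,1]$. Le Cam's method gives the bound $c\eta^2\ell^4\asymp n^{-4\alpha'/(2\alpha'+1)}$. Dividing $\eta$ by a constant gives the stated neighbourhood of $F_0$. $\square$

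**Lemma A.4.** *The lower bound in Theorem 3.2 holds.*

**Proof.** We divide the population into subjects whose status responds to the covariate and subjects whose status does not, in the manner of Imbens and Angrist (1994). Let $\xi\sim f_*$, and let $V$ be independent and uniform on $[\ell,2\ell]$. Each of three groups has probability $1/3$, with errors $(\varepsilon_0,\varepsilon_1)$ as follows.

| Group | Under $F$ | Under $\tilde F$ |
|---|---|---|
| 1 | $(\xi,\ \xi+V)$ | $(\xi+\ell/2,\ \xi+V)$ |
| 2 | $(\xi+\ell/2,\ \xi+5)$ | $(\xi,\ \xi+5)$ |
| 3 | $(\xi,\ \xi-3)$ | $(\xi,\ \xi-3)$ |

Take $g_1=\tilde g_1=0$. With $\varsigma_i(x)=\varsigma((x-\frac12)/h-i+1)$, put

$$g_0=\ell(\varsigma_1+\varsigma_2+\varsigma_3),\qquad\tilde g_0=\ell(\tfrac12\varsigma_1+\varsigma_2+2\varsigma_3).$$

Group 2 always fails and group 3 is always censored, so $1/3\le P(\delta=0\mid X)\le2/3$. Failure times are nonnegative. At least half of the censored subjects belong to group 3, so the mean censored time is below $-1/3$. The conditional covariance of $Z$ and $I(\delta=0)$ is thus at least $2/27$. Both pairs belong to both versions of $\mathcal M_2$.

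For $x\le\frac12$, groups 1 and 2 both fail, and the two models merely exchange their failure times. For $x\ge\frac12+3h$, in both models group 1 is censored at $\xi+V$ and group 2 fails at $\xi+7\ell/2$. The conditional laws therefore agree outside an interval of length $3h$.

Inside that interval, group 1 fails when $g_0\le V$ in the first model and when $\tilde g_0+\ell/2\le V$ in the second. During the first step both thresholds are at most $\ell$. During the second they are equal, and during the third both are at least $2\ell$.

So, given the group and $V$, the indicator $\delta$ is almost surely the same in the two models, and the laws of $Z$ are translates of $f_*$ that differ by $O(\ell)$. By convexity, the conditional squared Hellinger distance is $O(\ell^2)$. For the $n$-sample laws it is $O(nh\ell^2)\le1$.

The difference $\tilde g_0-g_0$ equals $0$ to the left of the transition and $\ell/2$ to its right. Le Cam's method gives the bound $c\ell^2\asymp n^{-2\alpha'/(2\alpha'+1)}$. $\square$
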